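# Sharp Rates for Guaranteed Bounds on the Output Distribution of Neural Networks with Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kofnov, Kapla, Bartocci and Bura bound the cumulative distribution function (cdf) of the output of a neural network (NN) by enclosing the network between two ReLU NNs and integrating over their polytopes. They prove convergence but give no rate. We determine how close such bounds can be with $N$ polytopes, $d$ inputs and $k$ outputs. For a fixed network with standard activations, the optimal uniform gap is $O(N^{-2/d})$, however singular the output distribution is, and this order is sharp. In the worst case over the weights, every tame activation that is not piecewise affine has one of exactly two rates: $N^{-2/d}$ (softsign, arctan) or $N^{-2/(d+\min(k,d))}$ (tanh, softplus, GELU). Two examples concern the original method. On a tanh network of width three and depth $\ell$, its layerwise construction needs $\Omega(\epsilon^{-5^{\ell-1}})$ segments for gap $\epsilon$, wherever the knots are placed, although $O(\epsilon^{-1/2})$ intervals suffice. Under its assumptions on the activation alone, even the best ReLU bounds can converge arbitrarily slowly.

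## 1. Introduction

Neural networks are increasingly used where their inputs are noisy and their errors are costly. A trained network with random input $X$ has the random output
$$Y=f(X\mid\Theta),$$
and many safety requirements are statements about the cdf $F$ of $Y$. Simulation estimates $F$ but does not bound it with certainty.

Kofnov et al. (2025) obtain deterministic bounds. They compute the output cdf of a ReLU NN exactly, as a sum of integrals over the polytopes on which the network is affine. A general network is then enclosed between two ReLU NNs. Their *universal distribution approximation theorem* (UDAT) states that bounds of this kind can be made to converge to $F$ at its continuity points, and uniformly when $Y$ has no atoms.

We ask how many polytopes a given accuracy requires. Approximation of $f$ in the supremum norm does not answer this question. A uniform error $\delta$ controls the cdf only up to $\sup_y\mathbb P(|Y-y|\le\delta)$. For $f(x)=x^m$ and uniform input this is of order $\delta^{1/m}$, and it does not tend to zero if $Y$ has an atom. Moreover, the derivatives of $f$ are unbounded as the weights vary.

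We show that critical points and atoms do not slow the optimal rate. Large weights do slow it for some activations, by an amount that we identify exactly.

## 2. Statement of the Problem

Let $K=[0,1]^d$ and let $f:K\to\mathbb R^k$ be continuous. The input $X$ has a bounded density $\phi$ on $K$, which is bounded below by a positive constant on some cube. We write $|S|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise. A *partition* consists of closed full-dimensional sets with disjoint interiors.

**Definition 2.1 (Bracket).** A *bracket* of $f$ with $N$ cells is a partition of $K$ into $N$ convex polytopes, together with affine maps $L\le f\le U$ on each polytope. It gives the bounds
$$\underline F(y)=\mathbb P(U(X)\le y)\ \le\ F(y)\ \le\ \mathbb P(L(X)\le y)=\overline F(y).$$
Its *gap* is $\sup_y(\overline F(y)-\underline F(y))$. The infimum of the gap over brackets with at most $N$ cells is denoted by $G_N(f)$.

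Every pair of bounding ReLU NNs is a bracket. Sending all but one coordinate of $y$ to infinity, and using a union bound, gives
$$\max_i\sup_{t}\mathbb P(L_i\le t<U_i)\ \le\ \text{gap}\ \le\ \sum_i\sup_{t}\mathbb P(L_i\le t<U_i).\tag{1}$$

Each of our lower bounds uses the cells of only one of $L$ and $U$. They therefore remain valid when $L$ and $U$ have separate partitions. They also remain valid when $\phi$ is replaced by upper and lower estimates, which only widens the gap.

**Our contributions:**

1. We prove upper bounds on $G_N$ that are independent of the weights and assume nothing about the law of $Y$ (Theorem 3.3).
2. We show that $N^{-2/d}$ is the exact rate for a fixed network that is strongly convex or concave somewhere (Theorem 3.5).
3. We classify all tame activations by their worst-case rate, with matching lower bounds (Theorem 3.6).
4. We show that the layerwise construction of Kofnov et al. can have a convergence exponent that is exponentially small in the depth (Theorem 4.1).
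5. We show that their assumptions on the activation imply no rate at all (Theorem 4.2).

## 3. Our Approach

### 3.1 Upper bounds that do not depend on the weights

**Definition 3.1 (Tameness).** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

Its members are called *definable*. A family of maps $\{f_a\}$ is definable if the graph of $(a,x)\mapsto f_a(x)$ is. A function is *tame* if it is definable in some o-minimal structure. The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity.

The structure $\mathbb R_{\rm an}$ is polynomially bounded. It contains arctan and the restrictions of analytic functions to compact boxes (van den Dries & Miller, 1996). Every o-minimal structure extends to one that contains $\exp$ and $\operatorname{erf}$ (Speissegger, 1999). Hence the networks with a fixed architecture, any of the activations named in this paper, and arbitrary real weights form a definable family.

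**Definition 3.2 (Steep family).** A family $\mathcal F$ of continuous maps $K\to\mathbb R^k$ is *steep* if for every $\lambda>0$ there are $f\in\mathcal F$, an index $i$ and points $x,x'\in K$ such that $\psi(t)=f_i(x+t(x'-x))$ is $C^2$ on $(0,1)$ and
$$|\psi''(t)|>\lambda|\psi'(t)|\qquad\text{for all }t\in(0,1).$$
Otherwise $\mathcal F$ is *moderate*.

The model of a steep family is $\{e^{Bt}\}_{B>0}$.

**Theorem 3.3 (Uniform cdf bounds).** *Let $\mathcal F$ be a definable family of continuous maps $K\to\mathbb R^k$. Put $r=0$ if $\mathcal F$ is moderate and $r=\min(k,d)$ otherwise. There is $C=C(\mathcal F,\phi)$ such that, for every $\epsilon\in(0,1)$, every $f\in\mathcal F$ has a bracket with gap at most $\epsilon$ on at most*
$$C\epsilon^{-(d+r)/2}$$
*simplices. The maps $L$ and $U$ can be taken to be ReLU NNs. If $\nabla\phi$ is Lipschitz on $K$, the same holds with $\phi$ replaced by upper and lower bounds that are affine on these simplices.*

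The proof is in Appendix A. We confine the region where $f$ is badly behaved to a few thin simplices, map each of them affinely onto the standard simplex, and repeat. Tameness ensures that all the rescaled problems obey the same constants.

The theorem is a quantitative UDAT for tame maps. It covers joint cdfs, and it gives uniform convergence even when $Y$ has atoms.

**Lemma 3.4.** *A family that is definable in a polynomially bounded o-minimal structure is moderate.*

This lemma and the remaining results of this section are proved in Appendix B.

### 3.2 The exact rate for a trained network

Call a continuous activation *piecewise analytic* if it has finitely many pieces, each of which extends analytically across its endpoints. Examples are ReLU, tanh, ELU and GELU.

**Theorem 3.5 (Fixed weights).** *Let $f$ be a feedforward NN with piecewise analytic activations, possibly with max, product and softmax operations. Then*
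$$G_N(f)\le CN^{-2/d},$$
*where $C$ is uniform over bounded sets of weights. Suppose in addition that, on some cube where $\phi$ is bounded away from zero, a component of $f$ is $C^2$ with definite Hessian. Then $G_N(f)\ge cN^{-2/d}$ for some $c>0$ and all $N$.*

### 3.3 Classification of activation functions

Fix an activation $\sigma$. An architecture $\mathcal A=(d,n_1,\dots,n_\ell,k)$ defines the family of all NNs with these layer sizes, hidden activation $\sigma$ and an affine output layer. Put
$$G_N(\mathcal A)=\sup_\Theta G_N\big(f(\cdot\mid\Theta)\big).$$
Call $\sigma$ *steep* if some architecture defines a steep family.

**Theorem 3.6 (Classification).** *Let $\sigma$ be continuous and tame. Exactly one of the following holds.*

1. *$\sigma$ is piecewise affine. Then, for every $\mathcal A$, $G_N(\mathcal A)=0$ for all large $N$.*
2. *$\sigma$ is neither piecewise affine nor steep. Then $G_N(\mathcal A)=O(N^{-2/d})$ for every $\mathcal A$.*
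3. *$\sigma$ is steep. Then $G_N(\mathcal A)=O(N^{-2/(d+\min(k,d))})$ for every $\mathcal A$.*

*In cases 2 and 3, for all $d,k\ge1$ there is an architecture with $d$ inputs and $k$ outputs for which $G_N(\mathcal A)$ is bounded below by a positive multiple of the stated rate, for all $N$.*

By Lemma 3.4, semialgebraic activations and arctan are not steep. If $|\sigma''|>c|\sigma'|$ on a half-line $(-\infty,t_0]$ for some $c>0$, the single neurons $\sigma(t_0-Bt)$ form a steep family. This gives Table 1.

**Table 1.** Worst-case order of the optimal gap.

| Activation | Fixed weights | Supremum over the weights |
|---|---|---|
| ReLU, leaky ReLU | $0$ for large $N$ | $0$ for large $N$ |
| softsign, arctan, squared ReLU, hardswish | $N^{-2/d}$ | $N^{-2/d}$ |
| tanh, logistic, softplus, ELU, SiLU, GELU | $N^{-2/d}$ | $N^{-2/(d+\min(k,d))}$ |

**Corollary 3.7 (Softmax).** *Let $\sigma$ be continuous, tame and not piecewise affine. Consider classifiers with one hidden layer of $d$ neurons and a softmax over $d+1$ classes. The supremum over the weights of $G_N$, for the vector of class probabilities, has exact order $N^{-1/d}$.*

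Constant bounds on a uniform grid already attain this order, by Lemma A.1.

**Remark 3.8.** For tanh and for softmax, the networks that force a gap of order $\epsilon$ have weights of size $O(1/\epsilon)$. In these examples one can avoid the loss by bracketing the last pre-activations and transforming their distribution afterwards. The lower bounds show that no ReLU enclosure of the output itself avoids it. This includes enclosures built from the softmax subnetwork of Kofnov et al. (2025, Appendix C).

## 4. Examples

In this section $d=k=1$ and $X$ is uniform. The proofs are in Appendix C.

The algorithm of Kofnov et al. (2025, Section 3.2) replaces each activation by nondecreasing piecewise affine envelopes $\underline\sigma\le\sigma\le\overline\sigma$, valid on an interval that contains the true and the propagated pre-activations. It then combines the envelopes according to the signs of the weights. We call any bracket obtained in this way *layerwise*. The envelopes may be chosen freely at each neuron.

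Define
$$b(t)=5\tanh t-4\tanh 2t+\tanh 3t,\qquad f_\ell=b\circ\dots\circ b\quad(\ell\text{ times}).$$
Then $f_\ell$ is a tanh network with $\ell$ hidden layers of three neurons.

**Theorem 4.1 (Layerwise bounds).** *The function $f_\ell$ is strictly increasing, and $G_N(f_\ell)$ has exact order $N^{-2}$. There is $c_\ell>0$ such that every layerwise bracket with at most $n$ segments per envelope satisfies*
$$\overline F(0)-F(0)\ \ge\ c_\ell\, n^{-1/5^{\ell-1}}.$$

With three hidden layers, the layerwise method thus needs $\Omega(\epsilon^{-25})$ segments, whereas an optimal bracket needs $O(\epsilon^{-1/2})$ intervals.

The same algorithm accepts any monotone piecewise $C^2$ activation with finitely many convex and concave pieces. This assumption cannot replace tameness in Theorem 3.3.

**Theorem 4.2 (No rate without tameness).** *Let $\epsilon_N\to0$. There are a strictly increasing $C^\infty$ activation with a single inflection point, and a network $f$ with two hidden neurons and continuous output cdf, such that $G_N(f)\ge\epsilon_N$ for all large $N$.*

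## 5. Related Work

The closest work on our problem is Kofnov et al. (2025). Krapf et al. (2024) propagate densities through piecewise linear networks. Boetius et al. (2025) bound the probabilities of given events by branch and bound. Ditkowski et al. (2020) prove rates for the output density of spline surrogates, assuming that the derivative of the model stays away from zero. Limits of layerwise *convex* relaxations were studied by Salman et al. (2019). Theorem 4.1 concerns nonconvex envelopes, which do converge.

The closest work in method is Davydov (2012), continued by Davydov et al. (2020). For $L_p$ approximation of smooth functions on $N$ convex cells, he finds the saturation orders $N^{-2/(d+1)}$ for piecewise constants and $N^{-2/d}$ for piecewise affine functions. We borrow his device of slicing cubes orthogonally to the gradient. The convexity estimates behind our scalar lower bounds are also of his type, and the lower bound in Theorem 3.5 is essentially his second saturation result.

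Those upper bounds depend on Sobolev norms and do not control the cdf at every level. The new steps here are the rescaling argument that removes both restrictions, and the proof that a steep activation makes affine bounds no better than constant ones.

Tameness has been used to approximate Lipschitz functions in the supremum norm (Bareilles et al., 2023), and to approximate classifiers in $L^p$ under an extension hypothesis (Kinn & Petersen, 2026). Our tube estimate and cube count are standard in tame geometry (Yomdin & Comte, 2004). Lezeau & Lotz (2026) give explicit tube bounds for Pfaffian networks. Induction on scales with affine rescaling of thin boxes is a familiar technique in harmonic analysis. Theorem 3.6 parallels the growth dichotomy of Miller (1994), which our proofs do not use.

## 6. Conclusion

We determined the optimal order of cdf bounds obtained from ReLU enclosures, both for fixed networks and uniformly over the weights. The layerwise construction can be very far from this order, and no other choice of bounding ReLU NNs can beat it.

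Our upper bounds are existence results. Their constants come from a compactness argument and depend on the architecture. Explicit constants, and an efficient algorithm that attains the rates, remain open.

## References

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

Bareilles, G., Aspman, J., Němeček, J., and Mareček, J. Piecewise polynomial regression of tame functions via integer programming. arXiv:2311.13544, 2023.

Boetius, D., Leue, S., and Sutter, T. Solving probabilistic verification problems of neural networks using branch and bound. *ICML*, 2025.

Davydov, O. Approximation by piecewise constants on convex partitions. *J. Approx. Theory*, 164, 2012.

Davydov, O., Kozynenko, O., and Skorokhodov, D. Optimal approximation order of piecewise constants on convex partitions. *J. Complexity*, 58, 2020.

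Ditkowski, A., Fibich, G., and Sagiv, A. Density estimation in uncertainty propagation problems using a surrogate model. *SIAM/ASA J. Uncertain. Quantif.*, 8, 2020.

Kinn, C. and Petersen, P. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266, 2026.

Kofnov, A., Kapla, D., Bartocci, E., and Bura, E. Exact upper and lower bounds for the output distribution of neural networks with random inputs. *ICML*, 2025. arXiv:2502.11672.

Krapf, T., Hagn, M., Miethaner, P., Schiller, A., Luttner, L., and Heinrich, B. Piecewise linear transformation – propagating aleatoric uncertainty in neural networks. *AAAI*, 2024.

Lezeau, P. and Lotz, M. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

Lion, J.-M. and Speissegger, P. A geometric proof of the definability of Hausdorff limits. *Selecta Math.*, 10, 2004.

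Miller, C. Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.*, 122, 1994.

Salman, H., Yang, G., Zhang, H., Hsieh, C.-J., and Zhang, P. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

Speissegger, P. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## Appendix A. The Upper Bound

### A.1 Preliminary results

We use three facts about o-minimal structures. The first two are in van den Dries (1998, Chapters 1, 3, 4 and 7). The third is proved in Lion & Speissegger (2004).

- **(O1)** Sets given by first-order formulas in definable data are definable. The members of a definable family of sets have a bounded number of connected components.
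- **(O2)** A definable set $S\subset\mathbb R^d$ is a finite disjoint union of definable embedded $C^2$ submanifolds. If $S\neq\emptyset$, then $\dim(\overline S\setminus S)<\dim S$. The boundary $\partial S$ is a null set. A definable function on an open set is $C^2$ outside a relatively closed definable null set.
- **(O3)** A Hausdorff limit of members of a definable family of nonempty compact subsets of $K$ is definable.

We also use that a polytope with a bounded number of facets can be partitioned into a bounded number of simplices. Let $\Delta\subset K$ be the standard simplex, and write $S^{(t)}=\{x:\operatorname{dist}(x,S)\le t\}$.

**Lemma A.1 (Tubes).** *For a definable family of sets $S\subset K$ there is $C$ such that $|S^{(t)}|\le|S|+Ct$ for all members $S$ and all $t\in(0,1]$.*

*Proof.* Put $S_0=S$ and $S_j=S_{j-1}+[-2t,2t]e_j$. By (O1), each line parallel to $e_j$ meets $S_{j-1}$ in at most $s$ intervals, with $s$ independent of $S$, $t$ and the line. Passing to $S_j$ lengthens each interval by $4t$. All these sets lie in $[-2,3]^d$, so Fubini's theorem gives $|S_j|\le|S_{j-1}|+4st\,5^{d-1}$. Finally, $S^{(t)}\subset S_d$. ∎

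Fix $\theta>\frac{d-1}{d+1}$. Call a collection of simplices $T\subset\Delta$ *light* if
$$\sum_T\big(|T|/|\Delta|\big)^\theta\le\tfrac14 .$$

**Lemma A.2.** *Let $Z\subset\Delta$ be a compact definable null set. Then $\Delta$ has a finite partition into simplices in which those that meet $Z$ form a light collection.*

*Proof.* Decompose $Z$ as in (O2). Let $Z'$ be the union of the closures of the pieces of dimension at most $d-2$, and of the sets $\overline S\setminus S$ for the pieces $S$ of dimension $d-1$. Then $Z'$ is compact, $\dim Z'\le d-2$, and $Z$ is a $C^2$ hypersurface near each point of $Z\setminus Z'$. If $d=1$, then $Z'$ is empty.

*Covering $Z'$.* Take a cubical grid of mesh $1/M$. For $d\ge2$, every projection of $Z'$ onto $d-1$ coordinates is null, so we can translate the grid so that no grid line meets $Z'$.

If a closed grid cube meets $Z'$, take a face of least dimension that meets it. This face has dimension at least two, and its relative boundary misses $Z'$. Its relative interior therefore contains a connected component of the intersection of $Z'$ with the affine hull of the face.

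There are $O(M^{d-2})$ grid flats of dimension at least two that meet $\Delta$. Each carries a bounded number of such components, and each component accounts for at most $2^d$ cubes. So at most $CM^{d-2}$ cubes meet $Z'$.

*Covering the rest.* Let $R$ be the union of the other closed grid cubes that meet $\Delta$. The set $Z\cap R$ is a compact part of a $C^2$ hypersurface. Hence there are $\kappa,t_0>0$, depending on $M$, such that
$$\operatorname{dist}(z',H_z)\le\kappa\|z'-z\|^2\qquad(z\in Z\cap R,\ z'\in Z,\ \|z'-z\|\le t_0),$$
where $H_z$ is the affine tangent hyperplane at $z$.

Subdivide $R$ into equal cubes of diameter $t\le t_0$. By Lemma A.1, $O(t^{1-d})$ of them meet $Z$. In each of those, pick a point $z\in Z$ and cut along the two hyperplanes at distance $2\kappa t^2$ from $H_z$. The closed outer parts miss $Z$, and the middle part has volume $O(\kappa t^{d+1})$.

Intersect all the resulting polytopes with $\Delta$, and split each into a bounded number of simplices. Then
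$$\sum_{T\cap Z\ne\emptyset}|T|^\theta\ \le\ CM^{d-2-d\theta}+C_M\,t^{(d+1)\theta-(d-1)}.$$
Since $\theta>\frac{d-1}{d+1}>\frac{d-2}{d}$, it suffices to take $M$ large and then $t$ small. ∎

**Lemma A.3 (Uniform isolation).** *For a definable family of nonempty sets $E\subset\Delta$ there is an integer $n$ with the following property. If a member $E$ has $|E|\le1/n$, then $\Delta$ has a partition into at most $n$ simplices in which those at distance less than $1/n$ from $E$ form a light collection.*

*Proof.* Otherwise there is a counterexample $E_n$ for every $n$. Along a subsequence, the closures $\overline{E_n}$ converge in the Hausdorff metric to a compact set $Z$, which is definable by (O3). For each $t\in(0,1]$ we eventually have $Z\subset E_n^{(t)}$, so $|Z|\le Ct$ by Lemma A.1. Hence $|Z|=0$.

Take the partition of Lemma A.2. The simplices that miss $Z$ are at distance at least $2\delta$ from it, for some $\delta>0$. For large $n$ in the subsequence, they are at distance at least $\delta\ge1/n$ from $E_n$, and the partition has at most $n$ simplices. This contradicts the choice of $E_n$. ∎

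### A.2 Proof of Theorem 3.3

Put $p=(d+r)/2$ and $\theta=p/(p+1)$. Then $\theta\ge\frac d{d+2}>\frac{d-1}{d+1}$.

Let $\mathcal G$ consist of the maps $f\circ\alpha$ on $\Delta$, where $f\in\mathcal F$ and $\alpha:\Delta\to K$ is affine. This family is definable and is closed under affine substitutions $\Delta\to\Delta$. If $\mathcal F$ is moderate, so is $\mathcal G$. In Steps 1–3, constants depend only on $\mathcal G$.

Let $\operatorname{diam}_\Delta$ denote diameter in the norm with unit ball $\Delta-\Delta$. Affine maps $\Delta\to\Delta$ do not increase it. Call a bracket on a partition of $\Delta$ into simplices *$\epsilon$-accurate* if
$$|\{L_i\le y<U_i\}|\le\epsilon|\Delta|\ \text{ for all }i,y,\qquad\sum_T|T|\operatorname{diam}_\Delta(T)^2\le\epsilon|\Delta|.\tag{2}$$
Constant bounds on the single simplex $\Delta$ are $1$-accurate.

**Step 1: an exceptional set.** For $f\in\mathcal G$ and $\lambda>0$ we define a set $E_{f,\lambda}$ with $\partial\Delta\subset E_{f,\lambda}\subset\Delta$ and $|E_{f,\lambda}|\le C/\lambda$.

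*Moderate case.* Let $\lambda_0$ be a value for which the condition of Definition 3.2 fails. Let $\Omega$ be the set of interior points of $\Delta$ near which $f$ is $C^2$. Let $E_{f,\lambda}$ be the union of the null set $\Delta\setminus\Omega$ and the sets
$$\{x\in\Omega:|\partial_v^2f_i(x)|>\lambda|\partial_vf_i(x)|\},\qquad i\le k,\quad v\in\{e_j\}\cup\{e_j+e_m:j<m\}.$$
Such a set meets each line $t\mapsto x+tv$ in a bounded number of intervals. Each interval has parameter length at most $\lambda_0/\lambda$, since rescaling a longer one to $[0,1]$ would contradict the choice of $\lambda_0$. Fubini's theorem gives the volume bound. Outside $E_{f,\lambda}$, polarization gives
$$\|\nabla^2f_i\|\le2d\lambda\,\|\nabla f_i\|.\tag{3}$$

*Steep case.* Put $\nu_i=\nabla f_i/\|\nabla f_i\|$, with $\nu_i=0$ where the gradient vanishes. Let $\Omega$ be the set of interior points near which $f$ and all $\nu_i$ are $C^1$. Let $E_{f,\lambda}$ be the union of the null set $\Delta\setminus\Omega$ and the sets $\{x\in\Omega:|\partial_j\nu_{i,m}(x)|>\lambda\}$, where $\nu_{i,m}$ is the $m$-th coordinate of $\nu_i$.

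Such a set meets each line parallel to $e_j$ in a bounded number of intervals. Each has length at most $2/\lambda$, because $|\nu_{i,m}|\le1$. The volume bound follows again. Outside $E_{f,\lambda}$,
$$\|D\nu_i\|\le2d\lambda.\tag{4}$$

In both cases the sets $E_{f,\lambda}$ form a definable family with parameters $f$ and $\lambda$. Take $n$ from Lemma A.3. Then fix $\lambda$ with $C/\lambda\le1/n$, and put $\Lambda=2d\lambda$.

For every $f\in\mathcal G$ we obtain a partition of $\Delta$ into at most $n$ simplices. Call a simplex *regular* if its distance from $E_{f,\lambda}$ is at least $1/n$, and *singular* otherwise. The singular simplices form a light collection. The open $1/n$-neighbourhood of a regular simplex lies in $\Delta\setminus E_{f,\lambda}$.

**Step 2: regular simplices.** Let $0<h<\min\{1/(2n),\,1/(1+8\Lambda)\}$. On each regular simplex $T$ we construct a bracket with $O(h^{-(d+r)})$ simplices of diameter at most $h$, with the following property:

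> (∗) For every $x\in T$ and every $i$, there are $x^\pm\in\Delta$ within distance $(1+8\Lambda)h^2$ of $x$ such that $f_i(x^-)\le L_i(x)$ and $f_i(x^+)\ge U_i(x)$.

Cut $T$ by a grid of cubes of diameter $h$. In each of the $O(h^{-d})$ pieces choose a point $x_0$. Inequality (3) or (4) holds on the ball $V$ of radius $2h$ about $x_0$.

*Case $r=0$.* Put $\gamma=\|\nabla f_i(x_0)\|$, and let $a(x)$ be the first-order Taylor polynomial of $f_i$ at $x_0$. By (3) and Gronwall's inequality, $\|\nabla f_i\|\le e^{2\Lambda h}\gamma\le2\gamma$ on $V$. Hence $\|\nabla^2f_i\|\le2\Lambda\gamma$, and
$$|f_i-a|\le w:=4\Lambda\gamma h^2\quad\text{on }V.$$
Set $L_i=a-w$ and $U_i=a+w$ on the piece. If $\gamma=0$, take $x^\pm=x$. Otherwise take $x^\pm=x\pm8\Lambda h^2\,\nabla f_i(x_0)/\gamma$. These points lie in $V$ and satisfy $a(x^\pm)=a(x)\pm2w$, which proves (∗).

*Case $r=k<d$.* By continuity, either $\nu_i=0$ throughout $V$, so that $f_i$ is constant there, or $\|\nu_i\|=1$ throughout $V$. For each $i$ of the second kind, slice the piece by hyperplanes orthogonal to $\nu_i(x_0)$, spaced $h^2$ apart. This gives $O(h^{-k})$ polytopes $P$. On each, set $L_i=\min_Pf_i$ and $U_i=\max_Pf_i$.

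For constant $f_i$, take $x^\pm=x$. Otherwise take $x^\pm=x\pm(1+4\Lambda)h^2\nu_i(x_0)\in V$. Let $x,x'\in P$, and let $z$ lie on the segment from $x'$ to $x^+$. By (4),
$$\nu_i(z)\cdot(x^+-x')\ \ge\ (1+4\Lambda)h^2-h^2-(2\Lambda h)(2h)=0.$$
Thus $f_i(x^+)\ge f_i(x')$ for all $x'\in P$, so $f_i(x^+)\ge U_i$. In the same way $f_i(x^-)\le L_i$.

*Case $r=d$.* Use instead a grid of cubes of diameter $h^2$, with the minimum and maximum of $f_i$ on each piece as bounds. Let $x^\pm$ be points of the piece where these are attained.

In all three cases the polytopes have a bounded number of facets, so splitting them into simplices preserves the order of the count.

If $L_i(x)\le y<U_i(x)$, then (∗) gives $f_i(x^-)\le y<f_i(x^+)$. So $x$ lies within $(1+8\Lambda)h^2$ of the boundary of $\{f_i\le y\}$. These boundaries form a definable family of null sets. By Lemma A.1, the regular simplices together contribute $O(h^2)$ to the first quantity in (2). They also contribute $O(h^2)$ to the second.

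Given $\epsilon\in(0,1)$, take $h=c\sqrt\epsilon$ with $c$ a small constant. The regular simplices then contribute at most $\epsilon|\Delta|/2$ to each quantity in (2), and use at most $C_1\epsilon^{-p}$ simplices in total.

**Step 3: singular simplices.** Put $C_2=2(C_1+n)$. We claim that, for every $\epsilon>0$, every $f\in\mathcal G$ has an $\epsilon$-accurate bracket with at most $\max\{1,C_2\epsilon^{-p}\}$ simplices. This is clear for $\epsilon\ge1$. By induction over dyadic ranges, it suffices to prove it for $\epsilon<1$ assuming it for all accuracies that are at least $2\epsilon$.

Let $T_j=\alpha_j(\Delta)$ be the singular simplices, with $\alpha_j$ affine. Put
$$v_j=|T_j|/|\Delta|,\qquad\epsilon_j=2\epsilon\,v_j^{\theta-1}\ge2\epsilon .$$
Apply the induction hypothesis to $f\circ\alpha_j\in\mathcal G$ with accuracy $\epsilon_j$, and transport the resulting bracket to $T_j$. The total contribution to each quantity in (2) is at most
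$$\sum_j\epsilon_jv_j|\Delta|=2\epsilon|\Delta|\sum_jv_j^\theta\le\epsilon|\Delta|/2 .$$
Together with Step 2, this is an $\epsilon$-accurate bracket. Since $(1-\theta)p=\theta$, its number of simplices is at most
$$C_1\epsilon^{-p}+n+C_2(2\epsilon)^{-p}\sum_jv_j^\theta\ \le\ \Big(C_1+n+\frac{C_2}4\Big)\epsilon^{-p}\ \le\ C_2\epsilon^{-p}.$$
This proves the claim.

**Step 4: ReLU networks and the density.** Split $K$ into $d!$ simplices and apply Step 3 to each. By (1) and the boundedness of $\phi$, the gap is $O(\epsilon)$.

Let $M$ bound all $|L_i|$ and $|U_i|$. On each simplex, with barycentric coordinates $\beta_0,\dots,\beta_d$, replace $U_i$ and $L_i$ by
$$\max\{U_i,\ M-s\min_j\beta_j\}\qquad\text{and}\qquad\min\{L_i,\ -M+s\min_j\beta_j\}.$$
The new bounds equal $\pm M$ on the boundary of every simplex, so they are continuous on $K$. For large $s$, they differ from the old bounds on a set of measure at most $\epsilon$. Each simplex splits into a bounded number of simplices on which all of them are affine.

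Composing with the coordinatewise projection onto $K$ extends the bounds to $\mathbb R^d$. Every continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is a ReLU NN (Arora et al., 2018, Theorem 2.1).

If $\nabla\phi$ is Lipschitz, bound $\phi$ on each simplex $T$ by a first-order Taylor polynomial plus or minus $C\operatorname{diam}(T)^2$. By the second part of (2), this adds $O(\epsilon)$ to the gap. Dividing $\epsilon$ by a constant completes the proof. ∎

## Appendix B. Lower Bounds and the Classification

### B.1 Preliminary results

**Lemma B.1.** *Let $B>0$, and let $\psi$ be continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $|\psi''|>2B|\psi'|$. Then one of the four functions*
$$\chi(t)=\pm\Big(\psi\big(\tfrac{1\pm t}2\big)-\psi\big(\tfrac12\big)\Big)$$
*is positive on $(0,1]$ and satisfies $\chi'\ge B\chi$ on $(0,1)$. Consequently,*
$$\chi(t')\ge e^{B(t'-t)}\chi(t)\qquad(0\le t\le t'\le1).\tag{5}$$

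*Proof.* The function $\psi''$ never vanishes. Choose the outer sign so that $\chi''>0$, and the inner sign so that $\chi'(0)\ge0$. Then $\chi'>0$ and $\chi''>B\chi'$ on $(0,1)$. Integrating from $0$, where $\chi$ vanishes, gives $\chi'\ge B\chi$. ∎

Fix $q\in C^2[0,1]$ with $q(0)=0$, $q(1)=1$ and $q',q''>0$ on $[0,1]$. For $1\le r\le d$, define convex functions $K\to[0,1]$ by
$$g_1(x)=\frac1d\sum_{j=1}^dq(x_j),\qquad g_i(x)=q(x_i)\quad(2\le i\le r).\tag{6}$$

**Lemma B.2.** *Let $X$ be uniform. Let $\chi:[0,1]\to[0,\infty)$ be positive on $(0,1]$ and satisfy (5). Suppose that $\kappa^{-1}\chi(g_i)\le f_i\le\chi(g_i)$ on $K$ for $i\le r$, where $\kappa\ge1$. Then*
$$G_N(f)\ \ge\ cN^{-2/(d+r)}-\frac{\ln(3\kappa)}B,$$
*where $c>0$ depends only on $q$ and $d$.*

*Proof.* Fix a bracket, a cell $P$ and an index $i\le r$. Let $x^-$ and $x^+$ minimize and maximize $g_i$ on $P$. Put $g^+=g_i(x^+)$ and $w_{i,P}=g^+-g_i(x^-)$. The set
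$$P'=\tfrac13(x^-+x^++P)\subset P$$
has volume $3^{-d}|P|$. The function $U_i$ is affine and nonnegative on $P$, and $g_i$ is convex. Therefore, on $P'$,
$$U_i\ge\frac{U_i(x^+)}3\ge\frac{\chi(g^+)}{3\kappa},\qquad g_i\le g^+-\frac{w_{i,P}}3 .$$

Suppose that $g^+-w_{i,P}/3<t<g^+-\ln(3\kappa)/B$. Then $t\in(0,1)$, and (5) shows that throughout $P'$
$$L_i\le f_i\le\chi(t)<\frac{\chi(g^+)}{3\kappa}\le U_i .$$
By (1) and Fubini's theorem,
$$\text{gap}\ \ge\ \int_0^1|\{L_i\le\chi(t)<U_i\}|\,dt\ \ge\ 3^{-d}\sum_P|P|\Big(\frac{w_{i,P}}3-\frac{\ln(3\kappa)}B\Big).$$
Averaging over $i$ and writing $w_P=\max_iw_{i,P}$ gives
$$\text{gap}\ \ge\ \frac{3^{-d-1}}r\sum_P|P|\,w_P-\frac{\ln(3\kappa)}B .\tag{7}$$

We now bound $|P|$ in terms of $w_P$:

- Strong convexity of $g_1$, applied at the midpoint of a diameter, gives $\operatorname{diam}P\le C\sqrt{w_P}$.
- Since $\partial_1g_1$ is bounded below by a positive constant, chords of $P$ parallel to $e_1$ have length at most $Cw_P$.
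- Since $q'$ is bounded below by a positive constant, each of $x_2,\dots,x_r$ varies by at most $Cw_P$ on $P$.

Hence $|P|\le Cw_P^{\,r+(d-r)/2}$, that is, $w_P\ge c|P|^{2/(d+r)}$. Jensen's inequality gives $\sum_P|P|^{1+2/(d+r)}\ge N^{-2/(d+r)}$. Substituting in (7) proves the lemma. ∎

### B.2 Proof of Lemma 3.4

Suppose that the family is steep. The functions $\chi$ of Lemma B.1, formed from all restrictions $\psi$ to segments and all choices of signs, make up a definable family. For $B>0$, let $R(B)$ be the infimum of $\chi(1)/\chi(1/2)$ over the members that are positive and differentiable on $(0,1)$ and satisfy $\chi'\ge B\chi$ there. Such members exist by Lemma B.1, so $R$ is a finite definable function. But $R(B)\ge e^{B/2}$, which contradicts polynomial boundedness. ∎

### B.3 Proof of Theorem 3.5

For weights in a compact box, all pre-activations are bounded. The networks therefore form a family definable in $\mathbb R_{\rm an}$. Lemma 3.4 and Theorem 3.3 give the upper bound.

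For the lower bound, let $Q$ be a cube on which $\phi$ is bounded away from zero and $f_i-\mu\|x\|^2/2$ is convex, with $\mu>0$. Intersect the cells of a bracket with $Q$. Let $P$ be one of the resulting polytopes, and let $x,x'\in P$ realize its diameter $D_P$. For $x''\in P$ and $z=(x+x'+x'')/3$,
$$U_i(z)\ \ge\ \frac{f_i(x)+f_i(x')+f_i(x'')}3\ \ge\ f_i(z)+\frac{\mu D_P^2}{18}.$$
So $L_i(z)\le t<U_i(z)$ whenever $f_i(z)<t<f_i(z)+\mu D_P^2/18$.

These points $z$ fill a set of volume $3^{-d}|P|$. All these values $t$ lie in one bounded interval that does not depend on the bracket. Integrating (1) over that interval gives
$$\text{gap}\ \ge\ c\sum_P|P|D_P^2\ \ge\ c\sum_P|P|^{1+2/d}\ \ge\ c'N^{-2/d}.$$
For a negative definite Hessian, argue with $L_i$ instead. ∎

### B.4 Proof of Theorem 3.6 and Corollary 3.7

A tame piecewise affine activation has finitely many pieces. Its networks are not steep, and they are affine on a number of polytopes that is bounded in terms of the architecture. This gives case 1 and shows that the three cases are exclusive. The upper bounds in cases 2 and 3, and in the corollary, follow from Theorem 3.3.

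For the lower bounds, restrict to a cube on which $\phi$ is bounded away from zero, and absorb its rescaling to $K$ into the first layer. Up to a constant factor in the gap, we may then assume that $X$ is uniform.

Since $\sigma$ is tame and not piecewise affine, it is $C^2$ with $\sigma'\sigma''\ne0$ on some closed interval. Affine changes of its argument and value turn it into a function $q$ as in (6). So one hidden layer of $d$ neurons computes all the $g_i$. Outputs that are not specified below are set to zero.

*Case 2.* The function $g_1$ has a positive definite Hessian. The lower-bound argument of Section B.3 does not use analyticity, so it applies to the architecture $(d,d,k)$.

*Case 3.* Put $r=\min(k,d)$. By steepness and Lemma B.1, one fixed architecture with one input and one output computes, for every $B>0$, a function $\chi$ that is positive on $(0,1]$ and satisfies (5). Place $r$ copies of it after the layer that computes the $g_i$. The resulting architecture does not depend on $B$, and it computes $f_i=\chi(g_i)$ for $i\le r$. Apply Lemma B.2 with $\kappa=1$ and $B$ a large constant multiple of $N^{2/(d+r)}$.

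For tanh one can take $\chi(t)=1+\tanh(B(t-1))$, whose logarithmic derivative is at least $B$ on $[0,1]$. The architecture is then $(d,d,r,k)$, and the weights are $O(B)$.

*Softmax.* Take $r=d$ and the logits $B(g_1-1),\dots,B(g_d-1),0$. The softmax denominator lies between $1$ and $d+1$. Apply Lemma B.2 with $\chi(t)=e^{B(t-1)}$, $\kappa=d+1$, and $B$ a large constant multiple of $N^{1/d}$. ∎

## Appendix C. Proofs for the Examples

### C.1 Proof of Theorem 4.1

With $u=\tanh t$, the addition formulas give
$$b(t)=\frac{16u^5}{(1+u^2)(1+3u^2)}.$$
Thus $b$ is strictly increasing, $0<b(t)\le16t^5$ for $t>0$, and $b(t)\sim16t^5$ at zero. In particular $F(0)=0$. The function $f_\ell$ is analytic and not affine, so Theorem 3.5 gives the order of $G_N(f_\ell)$.

Put $z=f_{\ell-1}(x)$, where $f_0(x)=x$. A layerwise lower bound has the form
$$L=5\,\underline\sigma_1(l_1)-4\,\overline\sigma_2(u_2)+\underline\sigma_3(l_3),\qquad l_1\le z,\quad u_2\ge2z,\quad l_3\le3z .$$
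By monotonicity,
$$L\le b(z)-5e(z),\qquad\text{where }e=\tanh-\underline\sigma_1\ge0 .$$

Let $\tau=\tau_0/n$, where $\tau_0\le1/60$ is a small constant depending only on $\ell$. The interval $[\tau,2\tau]$ splits into at most $n$ intervals $[a,a']$ on which $\underline\sigma_1$ is affine. Inside each of them $e''=\tanh''\le-\tau$, so
$$e(z)\ge\frac\tau2(z-a)(a'-z).$$
Remove from each interval the points within $\tau/(4n)$ of its ends. The remaining set $S$ has measure at least $\tau/2$. For $z\in S$,
$$5e(z)\ \ge\ \frac{5\tau^3}{32n^2}\ \ge\ 512\,\tau^5\ \ge\ b(z).$$
Hence $L(x)\le0$ whenever $f_{\ell-1}(x)\in S$.

The increasing analytic function $f_{\ell-1}$ vanishes at zero to order $m=5^{\ell-1}$. Its inverse therefore has derivative at least $cz^{1/m-1}$ for small $z>0$. It follows that
$$\overline F(0)\ \ge\ |f_{\ell-1}^{-1}(S)|\ \ge\ c'\tau^{1/m}=c_\ell\,n^{-1/m}.\qquad∎$$

### C.2 Proof of Theorem 4.2

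Choose positive integers $m_1<m_2<\cdots$ such that $\epsilon_N\le2^{-j-2}$ whenever $j\ge2$ and $N>m_{j-1}/2$. On $I_j=(2^{-j},2^{1-j})$, $j\ge1$, put
$$\rho(x)=a_j\exp\Big(-\frac1{s(1-s)}\Big)\sin(2\pi m_js),\qquad s=2^jx-1,$$
and put $\rho=0$ elsewhere on $\mathbb R$.

If the numbers $a_j>0$ are small and decrease fast enough, then $\rho$ is $C^\infty$ and has arbitrarily small $C^2$ norm. On $[1,2]$, both $\tanh'$ and $-\tanh''$ are bounded below by positive constants. So
$$\sigma(t)=\tanh t+\rho(t-1)$$
is smooth, strictly increasing, strictly convex for $t<0$ and strictly concave for $t>0$. For $x\in[0,1]$,
$$f(x):=\sigma(1+x)+\sigma(-1-x)=\rho(x).$$
This function is analytic and nonconstant on each $I_j$. Its level sets are therefore countable, and its output cdf is continuous.

Given $N>m_1/2$, choose $j$ with $m_{j-1}/2<N\le m_j/2$. The set $\{f<0\}\cap I_j$ consists of $m_j$ intervals of length $2^{-j}/(2m_j)$, separated by intervals on which $f>0$. For any bracket with at most $N$ cells, $\{U\le0\}$ is a union of at most $N$ intervals contained in $\{f\le0\}$. It meets at most $N$ of those $m_j$ intervals. Hence
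$$F(0)-\underline F(0)\ \ge\ (m_j-N)\,\frac{2^{-j}}{2m_j}\ \ge\ 2^{-j-2}\ \ge\ \epsilon_N.\qquad∎$$
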